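\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\1{\boldsymbol{1}}
\def\eps{\varepsilon}

\begin{document}

\title{\Large Nonplanar $L^1$-minimizers for planar boundary conditions in circular restricted three-body problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks whether a spacecraft of constant mass and bounded thrust can gain by leaving the plane of the primaries in a circular restricted three-body problem (CRTBP), when its initial state and its target both lie in that plane. It is proved that it can. First, for every mass ratio, a large enough thrust and a small enough radius of the main body, there are planar endpoints for which fixed-time $L^1$-minimizers exist and are all nonplanar. For a slightly shorter final time, the same endpoints can be joined only by nonplanar trajectories. In the Kepler problem with a point mass this happens at every thrust level. The cause is that a flyby under continuous thrust has a best eccentricity, close to $1.19$, which is determined by complete elliptic integrals. Second, let the target be a circular orbit with free phase and free sense of rotation. Then nothing is gained in the Kepler problem. However, for a low thrust and a much smaller mass ratio, certain small circular orbits around the secondary are reached from a suitable planar state strictly sooner by leaving the plane. Finally, in a similar regime and with fixed endpoints, the planar cost can be finite and exceed the spatial cost by an arbitrarily large factor.
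\end{abstract}

\section{Introduction}

Fuel-optimal trajectories in the circular restricted three-body problem (CRTBP) are often sought in the plane of the two primaries. The planar $L^1$-minimization problem is studied by Caillau {\it et al.} in Ref.~\cite{Caillau:12}, and the spatial one by Chen in Ref.~\cite{Chen:16}. In the Earth-Moon example of Ref.~\cite{Chen:16}, the initial state and the final lunar orbit are planar, and the trajectory is taken to be planar for that reason. This is legitimate for computing an extremal, because the reflection in the plane makes every planar extremal an extremal of the spatial problem. The present paper is concerned with the corresponding question for minimizers: {\it if the boundary conditions are planar, is the best planar trajectory also the best spatial one?}

There are reasons to expect so. For the dynamics linearized along a planar orbit, deleting the vertical component of the control preserves the boundary conditions and does not increase the cost. The Hohmann transfer, whose optimality among two-impulse transfers is proved for instance in Ref.~\cite{Avendano:16}, is planar. The second-order conditions of Refs.~\cite{Chen:16,CCC:16}, and those recently obtained by Agrachev and Motta in Ref.~\cite{Agrachev:26}, do not settle the question, since they compare an extremal only with its neighbours. To our knowledge, neither a proof nor a counterexample is available, even in the Kepler problem.

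The closest earlier results concern free motion. Uphoff's ``backflip'' in Ref.~\cite{Uphoff:89} joins two lunar flybys by an inclined half revolution, and Bolotin and MacKay construct nonplanar orbits with repeated near collisions for small mass ratios in Ref.~\cite{Bolotin:06}. We take from these works the idea that a flyby changes the plane of motion almost for free. We also use the classical observation of Oberth in Ref.~\cite{Oberth:29} that thrust changes the energy most where the speed is highest; see Ref.~\cite{Ferreira:18} for planar flybys with an impulse. What has to be added is a lower bound on the cost of {\it all} planar trajectories.

The answer is negative, and three results are proved for the constant mass model. Theorem~\ref{TH:fixed} deals with fixed endpoints and holds for every mass ratio $\mu\in[0,1/2]$, provided that the main body is small and, if $\mu>0$, that the thrust is large. Its minimizers make two powered flybys, each of which has a preferred deflection, and the two preferences can be met together only outside the plane. Theorem~\ref{TH:circle} deals with the target of Ref.~\cite{Chen:16}, a circular orbit around the secondary. For a low thrust, a small orbit and a very small $\mu>0$, it gives transfers that are possible in space and impossible in the plane. This cannot happen without the other primary (cf. Proposition~\ref{PR:kepler}). Theorem~\ref{TH:ratio} shows that, as the thrust and $\mu$ tend to zero suitably, the backflip beats every planar trajectory by an unbounded factor.

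The paper is organized as follows. The planar and spatial problems are formulated in Sect.~\ref{SE:def}. Fixed endpoints are treated in Sect.~\ref{SE:fixed} and circular final orbits in Sect.~\ref{SE:circle}. The ratio of the two costs is considered in Sect.~\ref{SE:ratio}.

\section{Definitions and notations}\label{SE:def}

\subsection{Dynamics}

The primaries $P_1$ and $P_2$ have masses $\mu_1=1-\mu$ and $\mu_2=\mu\in[0,1/2]$ and radii $R_1,R_2\in[0,1/2)$. They revolve in the $XY$-plane at unit distance and unit angular velocity. If $\mu=0$, the body $P_2$ is absent and we have the Kepler problem. The spacecraft has constant mass, as in the example of Ref.~\cite{Chen:16}. It is subject to the attraction of the primaries and to a measurable control acceleration of Euclidean norm at most $\eps>0$. A trajectory is {\it admissible} if its distance to $P_i$ stays larger than $R_i$. The unit vectors of the axes are denoted by $\1_X,\1_Y,\1_Z$.

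We work in nonrotating axes centred at one primary $P_i$, with a unit of length $\ell$ and a unit of time $t_*$ to be chosen. Let $c(t)$ be the unit vector pointing from the other primary to $P_i$. The position $q\in\mathbb{R}^3$ of the spacecraft satisfies
\begin{equation}
\ddot q=-\kappa\frac{q}{|q|^3}+f(t,q)+u,\qquad \kappa=\frac{\mu_it_*^2}{\ell^3},\qquad |u|\le\frac{\eps t_*^2}{\ell},
\label{EQ:system}
\end{equation}
where the tidal acceleration is
\[
f(t,q)=(1-\mu_i)\frac{t_*^2}{\ell}\Big(c-\frac{c+\ell q}{|c+\ell q|^3}\Big).
\]
By the mean value theorem,
\begin{equation}
|f(t,q)|\le16(1-\mu_i)t_*^2|q|\quad\text{if }\ell|q|\le1/2.
\label{EQ:tidal}
\end{equation}

\subsection{Planar and spatial $L^1$-minimization problems}

A state is {\it planar} if its position and velocity lie in the $XY$-plane, and a trajectory is planar if all its states are.

\begin{definition}
Given a planar initial state, a set $\mathcal M$ of planar final states and a final time $t_f$, we denote by $V_3$ the infimum of
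\[
J=\int_0^{t_f}|u(t)|\,dt
\]
over the admissible trajectories that go from the initial state to $\mathcal M$ in time $t_f$. We denote by $V_2$ the infimum over the planar ones. The infimum of the empty set is $+\infty$.
\end{definition}

Clearly $V_3\le V_2$. If the inequality is strict, every trajectory whose cost is close enough to $V_3$ is nonplanar. A change of units multiplies $V_2$ and $V_3$ by the same factor.

\section{Nonplanar minimizers for the case of fixed endpoints}\label{SE:fixed}

Let us fix the constants
\[
\tau=\tfrac1{50},\qquad s=1+\tau,\qquad r_0=\tau+\tfrac12\tau^2 .
\]
Given two unit vectors $a$ and $b$, the boundary conditions of this section are
\begin{equation}
q(0)=r_0a,\quad \dot q(0)=-sa,\qquad q(t_f)=r_0b,\quad\dot q(t_f)=sb.
\label{EQ:bc}
\end{equation}
The parameter $\kappa$ will be small and $t_f$ close to $2s$. The spacecraft arrives too fast to stop. It has to pass the primary, brake, come back and pass it again. Its distance to the primary will be close to $|\bar x(t)|$, where
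\[
\bar x(t)=-r_0+st-\tfrac12t^2,\qquad \bar x(\tau)=0,\qquad\dot{\bar x}(\tau)=1 .
\]
The direction of the excursion between the two flybys is free at leading order. It is selected by the term of order $\kappa$ in the cost, which we now compute.

\subsection{The best eccentricity of a powered flyby}

For $e\ge1$, let
\[
\Lambda(e)=-2\log e-\int_{-\infty}^{\infty}\Big(e\cosh F-\sqrt{e^2\cosh^2F-1}\Big)dF,
\]
and let $\Lambda(\infty)=-\infty$. Denote by $\mathrm K(k)$ and $\mathrm E(k)$ the complete elliptic integrals of modulus $k$.

\begin{lemma}\label{LE:Lambda}
The function $\Lambda$ is continuous on $[1,\infty)$, tends to $-\infty$ at infinity, and has a unique maximizer $e_*$. Moreover $1<e_*<\sqrt2$, and $k=1/e_*$ is the root in $(0,1)$ of $\mathrm K(k)-\mathrm E(k)=k$.
\end{lemma}
\begin{proof}
The integrand lies between $0$ and $1/(e\cosh F)$, which gives the first two assertions. For $e>1$, put $k=1/e$, $\cosh F=1/\sin\phi$ and $\Delta=(1-k^2\sin^2\phi)^{1/2}$. Differentiating under the integral and integrating by parts, one obtains
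\[
e\Lambda'(e)+2=\frac2k\int_0^{\pi/2}\Big(\frac1\Delta-1\Big)\frac{d\phi}{\sin^2\phi}
=2k\int_0^{\pi/2}\frac{\cos^2\phi}{\Delta^3}d\phi
=2k\int_0^{\pi/2}\frac{\sin^2\phi}{\Delta}d\phi .
\]
The last expression equals $2(\mathrm K-\mathrm E)/k$. It increases strictly from $0$ to $\infty$ on $(0,1)$, and it is at most $\pi/2<2$ at $k=1/\sqrt2$.
\end{proof}

We set $\alpha_*=2\arccos(1/e_*)\in(0,\pi/2)$. Numerically, $e_*\approx1.19$ and $\alpha_*\approx66^\circ$; these values are not used in the proofs.

\subsection{Expansion of the cost}

Let $L=\log(1/\kappa)$ and $\delta=\sqrt{\kappa L}$.

\begin{definition}
We denote by $\mathcal K$ the set of collision-free solutions of
\begin{equation}
\ddot q=-\kappa q/|q|^3+u,\qquad|u|\le1+2\kappa^2,
\label{EQ:kepler}
\end{equation}
that satisfy Eq.~(\ref{EQ:bc}) for some unit vectors $a,b\in\mathbb R^3$ and some $t_f\in[1,2s+\kappa L]$.
\end{definition}

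Throughout this section $\kappa$ is small enough, and the symbols $O$ and $o$ refer to $\kappa\to0$, uniformly on $\mathcal K$. Let
\[
r=|q|,\quad v=\dot q,\quad h=q\times v,\quad I=r^2/2,\quad w=\big(|v|^2-2\kappa/r\big)^{1/2},
\]
and let $\hat q=q/r$ and $\hat v=v/|v|$. Then $w\dot w=u\cdot v$, $\dot h=q\times u$, and
\begin{equation}
\ddot I=w^2+\frac\kappa r+q\cdot u,\qquad
\ddot r=\frac{|h|^2}{r^3}-\frac\kappa{r^2}+u\cdot\hat q .
\label{EQ:identities}
\end{equation}
The steering loss and the Oberth gain of the first flyby are measured by
\[
D_1=\int_0^{1/4}\frac{|v|}{w}\big(|u|+u\cdot\hat v\big)dt\ge0,\qquad
G_1=\int_0^{1/4}\Big(\frac{|v|}w-1\Big)dt\ge0 .
\]

\begin{lemma}\label{LE:apriori}
Every trajectory in $\mathcal K$ has the following properties.
\begin{description}
\item[$1)$] On $[0,1/4]$ we have $3/4\le w\le4/3$, $r\le0.31$ and $\ddot I\ge1/4$. On this interval $r$ is maximal at $1/4$ and minimal at an interior time $t_p$, and $r(t)\ge|t-t_p|/2$. Moreover $G_1=O(\kappa L)$.
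\item[$2)$] $\dot r(1/4)\ge0.7$, and $|h|^2\le r(1/4)^2D_1$ on $[0,1/4]$.
\item[$3)$] $r_0\le r<2$ on $[1/4,t_f/2]$.
\end{description}
\end{lemma}
\begin{proof}
Consider an interval $[0,t_0]\subset[0,1/4]$ on which $3/4\le w\le4/3$ and $r\le0.31$. There Eq.~(\ref{EQ:identities}) gives $\ddot I\ge1/4$. Hence $r\ge|t-t_p|/2$, where $t_p$ minimizes $r$ on $[0,t_0]$. Since
\[
0\le|v|-w\le\min\big\{\sqrt{2\kappa/r},\ \kappa/(rw)\big\},
\]
we get $\int_0^{t_0}(|v|-w)dt=O(\kappa L)$. It follows that $|w-s|\le t+o(1)$ and $r\le r_0+st+t^2/2+o(1)<0.307$. These inequalities strictly improve the assumed ones, which therefore hold on $[0,1/4]$. As $\dot I(0)<0$ and $I(1/4)-I(0)\ge1/128-sr_0/4>0$, item 1) follows from the convexity of $I$.

Write $r_1=r(1/4)$. From $h(0)=0$ we get $|h(1/4)|\le(1/4+o(1))r_1$. So $\dot r(1/4)^2\ge9/16-1/16-o(1)$, and $\dot r(1/4)\ge0.7$. Let $u_\perp$ be the component of $u$ orthogonal to $v$. Then
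\[
\dot h=\frac{u\cdot\hat v}{|v|}\,h+q\times u_\perp,\qquad|u_\perp|^2\le2|u|\big(|u|+u\cdot\hat v\big).
\]
The Gronwall and Cauchy--Schwarz inequalities yield
\[
|h|^2\le\big(\tfrac12\exp(2/3)+o(1)\big)r_1^2D_1\le r_1^2D_1 .
\]

Finally, $|\ddot q|\le1.01$ and $\ddot r\ge-1.01$ as long as $r\ge r_0$. The interval $[1/4,t_f/2]$ has length less than $0.78$, so item 3) follows from the bounds at $t=1/4$.
\end{proof}

This proof does not use the final condition. In particular, its upper bounds on $r$ and its bounds on $w$ hold, within the stated intervals, as long as a solution of Eq.~(\ref{EQ:kepler}) with the given initial state is defined.

We define the eccentricity of the first flyby by $e_1=1+r(t_p)/\kappa$. The set $\mathcal K$ is invariant under time reversal, which defines $e_2$, $D_2$ and $G_2$ for the second flyby. Let
\[
D=D_0+D_1+D_2,\qquad D_0=\int_{1/4}^{t_f-1/4}\Big(|u|+u\cdot\hat q+\frac{|h|^2}{r^3}\Big)dt\ge0 .
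\]

\begin{proposition}\label{PR:cost}
There is an absolute constant $C_0$ such that every trajectory in $\mathcal K$ satisfies $D=O(\delta^2)$ and
\begin{equation}
J\ge2s-\kappa\big[4L+C_0+\Lambda(e_1)+\Lambda(e_2)\big]+o(\kappa).
\label{EQ:cost}
\end{equation}
Equality holds, up to $o(\kappa)$, if $D=o(\kappa)$ and $|u|=1$ on $[0,1/4]\cup[t_f-1/4,t_f]$.
\end{proposition}
\begin{proof}
{\it Step 1: an exact identity.} On $[0,1/4]$ we integrate
\begin{equation}
|u|=-\dot w+\frac{|v|}w\big(|u|+u\cdot\hat v\big)-\Big(\frac{|v|}w-1\Big)|u|,
\label{EQ:w}
\end{equation}
and we do the same for the reversed trajectory. On the middle interval we integrate the equation for $\ddot r$ in Eq.~(\ref{EQ:identities}). At the junction times $t_1=1/4$ and $t_2=t_f-1/4$ we use
\[
w-|\dot r|=\frac{|h|^2/r^2-2\kappa/r}{w+|\dot r|}.
\]
Let $\tilde G_i\le(1+2\kappa^2)G_i$ be the integral $G_i$ with the extra weight $|u|$. The result is
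\begin{equation}
J=2s-\tilde G_1-\tilde G_2+R+\kappa Z,
\label{EQ:exact}
\end{equation}
where
\[
R=D-\sum_{i=1}^2\frac{|h|^2}{r^2(w+|\dot r|)}\Big|_{t_i},\qquad
Z=\sum_{i=1}^2\frac{2}{r(w+|\dot r|)}\Big|_{t_i}-\int_{t_1}^{t_2}\frac{dt}{r^2}.
\]
By Lemma~\ref{LE:apriori}, $w+|\dot r|\ge1.45$ at $t_i$. Hence $0.3D\le R\le D$ and $Z=O(1)$.

{\it Step 2: every trajectory is close to the reference one.} We have $J\le(1+2\kappa^2)t_f\le2s+O(\delta^2)$. Comparing this with Eq.~(\ref{EQ:exact}), we find that $D$, $t_f-2s$ and $\int_0^{t_f}\big|1-|u|\big|dt$ are all $O(\delta^2)$. On $[0,1/4]$, Eq.~(\ref{EQ:w}) and Lemma~\ref{LE:apriori} then give
\[
w=s-t+O(\delta^2),\qquad|h|=O(\delta),\qquad r(t_p)=|h(t_p)|/|v(t_p)|=O(\delta).
\]
Since $0\le|v|-|\dot r|\le\min\{|v|,|h|^2/(r^2|v|)\}$, splitting the integral at $|t-t_p|=\delta$ shows that $\int_0^{1/4}(|v|-|\dot r|)dt=O(\delta)$. Therefore, on $[0,1/4]$,
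\begin{equation}
t_p=\tau+O(\delta),\qquad r=|\bar x|+O(\delta),\qquad w=1+O(r+\delta).
\label{EQ:close}
\end{equation}
Also $\dot r(t_1)=\dot{\bar x}(t_1)+o(1)$, and $\ddot r+1$ is $O(\delta^2)$ in $L^1(t_1,t_2)$. So $r-\bar x\to0$ in $C^1$ on $[t_1,t_2]$, and $Z$ tends to an absolute constant.

{\it Step 3: the Oberth gain.} Fix a small $\eta>0$. The contribution of $\{r\ge\eta\}$ to $G_1/\kappa$ tends to
\[
\int_{\{t\in[0,1/4]\,:\,|\bar x|\ge\eta\}}\frac{dt}{|\bar x|\,\dot{\bar x}^2}=-2\log\eta+C_1+O(\eta),
\]
where $C_1$ is an absolute constant. On $\{r\le\eta\}$, define $F$, with the sign of $t-t_p$, by $r=\kappa(y-1)$ and $y=e_1\cosh F$. Eqs.~(\ref{EQ:identities}) and (\ref{EQ:close}) give $\ddot I=(1+\kappa/r)(1+O(r+\delta))$. Integrating $d(\dot I^2)=2\ddot I\,r\,dr$ from the pericentre, on either side of it, we get
\[
\dot I^2=\big[(r+\kappa)^2-\kappa^2e_1^2\big]\big(1+O(r+\delta)\big).
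\]
The bracket equals $\kappa^2e_1^2\sinh^2F$, so $dt=r(1+O(r+\delta))dF$ and
\[
\frac1\kappa\Big(\frac{|v|}w-1\Big)dt=\Big(1-y+\sqrt{y^2-1}\Big)\big(1+O(r+\delta)\big)dF .
\]
The first factor on the right lies in $[0,1]$. As $\kappa e_1=O(\delta)$, the range of $F$ is $|F|\le\log(2\eta/(\kappa e_1))+o(1)$. This bound tends to infinity and is $O(L)$. Since $\int r\,dF=O(\eta)$ and $\delta L\to0$, the contribution of $\{r\le\eta\}$ to $G_1/\kappa$ is
\[
2L+2\log(2\eta)+\Lambda(e_1)+O(\eta)+o(1).
\]
Letting $\kappa\to0$ and then $\eta\to0$, we obtain
\[
G_1=\kappa\big[2L+C_1+2\log2+\Lambda(e_1)+o(1)\big].
\]
The same holds for $G_2$ with $e_2$. The inequality and its equality case now follow from Eq.~(\ref{EQ:exact}).
\end{proof}

\subsection{The direction of the excursion}

\begin{lemma}\label{LE:angle}
Let $n=\hat q(t_f/2)$. On any subset of $\mathcal K$ where $e_1$ and $e_2$ stay bounded,
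\[
e_1=\frac2{|a+n|}+o(1),\qquad e_2=\frac2{|b+n|}+o(1).
\]
\end{lemma}
\begin{proof}
Let $H$ and $W$ be the values at $t_p$ of $h/\kappa$ and of the eccentricity vector $v\times h/\kappa-\hat q$. Since $q\cdot v=0$ and $w=1+o(1)$ at $t_p$, we have
\begin{equation}
H\cdot W=0,\qquad|H|^2=e_1^2-1+o(1),\qquad|W|=e_1+o(1).
\label{EQ:HW}
\end{equation}
The interval around $t_p$ on which $r\le\kappa^{2/3}$ has length $O(\kappa^{2/3})$, and the integral of $|v|$ over it is $O(\kappa^{2/3})$. The derivatives of the two vectors are $q\times u/\kappa$ and $(u\times h+v\times(q\times u))/\kappa$. So both vectors vary by $O(\kappa^{1/3})$ on this interval.

Let $\hat q_-$ and $\hat q_+$ be the values of $\hat q$ at its two ends. There $v=\pm\hat q_\pm+o(1)$, whence $W=\pm\hat q_\pm\times H-\hat q_\pm+o(1)$. Solving these linear equations gives
\[
\hat q_\pm=-\frac{W\pm W\times H}{1+|H|^2}+o(1),\qquad\hat q_+\cdot\hat q_-=\frac2{e_1^2}-1+o(1).
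\]

On the rest of $[0,t_f/2]$, the vector $\hat q$ turns by at most $\int|h|r^{-2}dt$. On $[0,1/4]$ we have $|h|=O(\kappa+r^2)$, because $r$ is monotone on each side of $t_p$ and $|t-t_p|\le2r$. So the part where $\kappa^{2/3}\le r\le\eta$ contributes $O(\kappa^{1/3}+\eta)$, while the part where $r\ge\eta$ contributes $O(\delta/\eta^2)$. The interval $[1/4,t_f/2]$ contributes $O(\sqrt{D_0})$. Since $\eta$ is arbitrary, $\hat q_-=a+o(1)$ and $\hat q_+=n+o(1)$. This proves the first formula, and time reversal gives the second.
\end{proof}

Note that $2/|a+n|=1/\cos(\alpha/2)$ if $\alpha$ is the angle between $a$ and $n$. Thus the first flyby is best when $n$ makes the angle $\alpha_*$ with $a$, and the second when $n$ makes the angle $\alpha_*$ with $b$.

\begin{lemma}\label{LE:construct}
Fix $\alpha\in(0,\pi)$. For small $\kappa$ there is a time $T_\kappa(\alpha)<2s$ with the following property. Let $n$ be a unit vector making the angle $\alpha$ with both $a$ and $b$, and let $t_f=T_\kappa(\alpha)$ or $t_f=2s$. Then there is a trajectory in $\mathcal K$ with these data, contained in $\mathrm{span}(a,n)\cup\mathrm{span}(b,n)$, such that $|u|\le1$, $e_1=e_2=1/\cos(\alpha/2)+o(1)$, and equality holds in Eq.~(\ref{EQ:cost}). If $t_f=T_\kappa(\alpha)$, its cost is $J=t_f$.
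\end{lemma}
\begin{proof}
We work in a plane through the origin containing $a$, so that $h$ is a scalar. For $\lambda$ in a compact subset of $(0,\infty)$, apply the following control of norm one.
\begin{itemize}
\item On $[0,\tau/2]$, take $u\cdot\hat q>0$ and $\dot h=2\kappa\lambda/\tau$.
\item On $[\tau/2,1/4]$, take $u=-\hat v$.
\item On $[1/4,1/2]$, take $u\cdot\hat q<0$ and $\dot h=-4h(1/4)$.
\item Afterwards $h=0$. Take $u=-\hat q$ until the spacecraft comes to rest, at a time $t_r$.
\end{itemize}
On the second arc $\dot h=-h/|v|$, so $h/\kappa$ stays between two positive constants. As $h^2\le r^2w^2+2\kappa r$, there is no collision. On the first and third arcs, the transverse components of $u$ and $v$ are $O(\kappa)$. So the integrands of $D_1$ and $D_0$ are $O(\kappa^2)$ throughout. By Lemma~\ref{LE:apriori} and Eq.~(\ref{EQ:w}), $0.7\le\dot r(1/4)\le s-1/4+O(\kappa)$, and afterwards $\ddot r=-1+O(\kappa)$. Hence $0.9\le t_r\le s+O(\kappa)$.

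This half trajectory, followed by its time reversal, belongs to $\mathcal K$ and has $D=O(\kappa^2)$. By Step 2 of the proof of Proposition~\ref{PR:cost},
\[
\frac{h(t_p)}\kappa=\lambda\exp\Big(-\int_{\tau/2}^{t_p}\frac{dt}{|v|}\Big)\longrightarrow\frac{\lambda}{s-\tau/2}.
\]
By Eq.~(\ref{EQ:HW}), the limit of $e_1$ runs through $(1,\infty)$ as $\lambda$ runs through $(0,\infty)$. Lemma~\ref{LE:angle} and the intermediate value theorem therefore give a $\lambda$, in a compact set independent of $\kappa$, for which the direction of the rest point makes exactly the angle $\alpha$ with $a$. Put $T_\kappa(\alpha)=2t_r$. Proposition~\ref{PR:cost} gives $2t_r=J=2s-4\kappa L+O(\kappa)<2s$.

Take two rotated copies of the half trajectory, one starting along $a$ and one along $b$, both ending along $n$. They end at rest at the same point. The first, followed by the reversal of the second, is the required trajectory for $t_f=T_\kappa(\alpha)$.

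For $t_f=2s$, switch the engine off at a time $t_c\in(1/2,t_r]$ and coast radially until rest. The Kepler energy is positive at time $1/2$ and negative at $t_r$. As $t_c$ decreases from $t_r$ to the time at which it vanishes, the time of rest varies continuously from $t_r<s$ to $\infty$. Choose $t_c$ so that this time equals $s$, and join two copies as before. The quantities $D$, $e_1$, $e_2$ and $n$ are unchanged.
\end{proof}

\subsection{Comparison of the planar and spatial costs}

We return to the CRTBP. Given $\kappa$, $\mu$ and $\eps$, we use Eq.~(\ref{EQ:system}) around $P_1$ with the units
\begin{equation}
\ell^2=\frac{(1-\mu)(1+\kappa^2)}{\kappa\eps},\qquad t_*^2=\frac{(1+\kappa^2)\ell}{\eps}.
\label{EQ:units}
\end{equation}
The gravitational parameter is then $\kappa$, and the control bound is $1+\kappa^2$.

\begin{assumption}\label{AS:fixed}
We have $R_1\le\kappa\ell(e_*-1)/3$, and either $\mu=0$ or $\eps\ge\kappa^{-2}$.
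\end{assumption}

Let $a$ and $b$ lie in the $XY$-plane and make an angle $\theta\in(0,2\alpha_*)$. Define
\[
\Gamma(\theta)=2\Lambda(e_*)-\max_n\Big[\Lambda\Big(\frac2{|a+n|}\Big)+\Lambda\Big(\frac2{|b+n|}\Big)\Big],
\]
where $n$ runs over the unit vectors of the $XY$-plane. Such a vector can make the angle $\alpha_*$ with both $a$ and $b$ only if $\theta=0$ or $\theta=2\alpha_*$. So Lemma~\ref{LE:Lambda} gives $\Gamma(\theta)>0$.

\begin{theorem}\label{TH:fixed}
Let $\theta\in(0,2\alpha_*)$, and let $\kappa>0$ be small enough, depending only on $\theta$. Let $\mu\in[0,1/2]$, $\eps$ and $R_1$ satisfy Assumption~\ref{AS:fixed}. In the units of Eq.~(\ref{EQ:units}), consider the planar endpoints in Eq.~(\ref{EQ:bc}), with $t_f=2s$ or $t_f=T_\kappa(\alpha_*)$. Then:
\begin{description}
\item[$1)$] The infimum $V_3$ is attained, and $V_3=2s-\kappa[4L+C_0+2\Lambda(e_*)]+o(\kappa)$.
\item[$2)$] For every minimizer, the angle $\varphi$ between $q(t_f/2)$ and the $XY$-plane satisfies
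\[
\cos\varphi=\frac{\cos\alpha_*}{\cos(\theta/2)}+o(1).
\]
\item[$3)$] If $t_f=2s$, then $V_3+\kappa\Gamma(\theta)/2\le V_2<\infty$.
\item[$4)$] If $t_f=T_\kappa(\alpha_*)$, then no planar admissible trajectory joins the endpoints in time $t_f$.
\end{description}
\end{theorem}
\begin{proof}
If $\mu=0$, then $f=0$. Otherwise $\ell^2\le2\kappa$, and Eq.~(\ref{EQ:tidal}) gives $|f|\le32\kappa\ell^3=o(\kappa^2)$ for $|q|\le2$. As long as $|q|\le2$, an admissible trajectory thus solves Eq.~(\ref{EQ:kepler}) with the control $u+f$. By Lemma~\ref{LE:apriori} and the comment after it, applied from both endpoints, it never reaches $|q|=2$. So it belongs to $\mathcal K$. Conversely, the trajectories of Lemma~\ref{LE:construct} solve Eq.~(\ref{EQ:system}) with the control $u-f$, whose norm is at most $1+\kappa^2$. In both directions the cost changes by $o(\kappa^2)$.

Since $\theta<2\alpha_*<\pi$, there is a unit vector $n\in\mathbb R^3$ making the angle $\alpha_*$ with $a$ and $b$. The corresponding trajectory of Lemma~\ref{LE:construct} has pericentre distance $\kappa(e_*-1+o(1))$, so it is admissible. Together with Proposition~\ref{PR:cost}, this gives the formula for $V_3$.

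By Eq.~(\ref{EQ:cost}) and Lemma~\ref{LE:Lambda}, every trajectory with $J\le V_3+\kappa^2$ has $e_1,e_2=e_*+o(1)$. It therefore stays in the compact set $\kappa(e_*-1)/2\le|q|\le2$, which does not meet the primaries. A minimizing sequence is thus bounded in $W^{2,\infty}$. Along a subsequence, the trajectories converge in $C^1$ and the controls converge weakly-$*$. The limit is admissible, and it is a minimizer by the lower semicontinuity of $J$. This proves 1). For a minimizer, Lemma~\ref{LE:angle} shows that the scalar products of $\hat q(t_f/2)$ with $a$ and with $b$ both equal $\cos\alpha_*+o(1)$. This proves 2).

Suppose that a planar trajectory has $J\le V_3+\kappa\Gamma(\theta)/2$. By Eq.~(\ref{EQ:cost}), its eccentricities are bounded independently of $\kappa$. Lemma~\ref{LE:angle} then applies with a vector $n$ in the $XY$-plane, and Eq.~(\ref{EQ:cost}) gives $J\ge V_3+\kappa\Gamma(\theta)+o(\kappa)$. This is a contradiction, so $V_2\ge V_3+\kappa\Gamma(\theta)/2$ for both final times. If $t_f=T_\kappa(\alpha_*)$, every admissible trajectory has $J\le(1+\kappa^2)t_f=V_3+o(\kappa)$, which proves 4).

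It remains to see that $V_2<\infty$ for $t_f=2s$. Apply Lemma~\ref{LE:construct} with $n=-(a+b)/|a+b|$ and $\alpha=\pi-\theta/2$. The resulting trajectory is planar. It is admissible because $\alpha>\alpha_*$, so that its eccentricities exceed $e_*$.
\end{proof}

\begin{remark}
The conclusion $V_3<V_2$ holds on an open set of planar endpoints, so it does not depend on the velocities being exactly radial. Indeed, a planar change of the endpoints of size $\kappa^3$ is absorbed by a planar correction of $q$ supported within time $\tau/2$ of the two ends, where $r\ge\tau/4$. This changes the control by $O(\kappa^3)$, for which the proof leaves room.
\end{remark}

\section{Nonplanar transfers for the case of a circular final orbit}\label{SE:circle}

Let $\mathcal C_i(r_m)$ be the set of planar states whose position and velocity relative to $P_i$, in nonrotating axes and in the original units, are orthogonal and have norms $r_m$ and $\sqrt{\mu_i/r_m}$. As in Ref.~\cite{Chen:16}, the phase and the sense of rotation are free.

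\subsection{The Kepler problem}

The following observation uses only the classical unrolling of a cone onto a plane.

\begin{proposition}\label{PR:kepler}
If $\mu=0$ and $\mathcal M=\mathcal C_1(r_m)$, then $V_2=V_3$ for every planar initial state and all $t_f$, $\eps$ and $R_1$.
\end{proposition}
\begin{proof}
Given an admissible trajectory, consider the planar curve with the same radius $r(t)$ and with polar angle satisfying $\dot\vartheta=\pm|h|/r^2$. The sign and $\vartheta(0)$ are chosen to match the initial state. By Eq.~(\ref{EQ:identities}), the radial control of this curve is $u\cdot\hat q$. Its transverse control is $\pm r^{-1}d|h|/dt$, whose modulus is at most $|\hat q\times u|$ almost everywhere. So the curve is admissible and costs no more. It has the same final values of $r$, $\dot r$ and $|h|$, hence it ends in $\mathcal M$.
\end{proof}

\subsection{Limit paths for a small mass ratio}

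In the rest of the paper we use Eq.~(\ref{EQ:system}) around $P_2$, with $\ell=\eps$ and $t_*=1$. Then $\kappa=\mu/\eps^3$ and $|u|\le1$. As $\eps,\kappa\to0$, the function $f$ converges uniformly on bounded sets to
\[
A(t)q=3\big(c(t)\cdot q\big)c(t)-q .
\]
The secondary becomes a point at which the velocity may change its direction but not its norm, as in the usual patched-conic model. The next two lemmas justify this for controlled trajectories.

\begin{definition}\label{DE:limit}
A limit path is a pair of Lipschitz functions $q$ and $\sigma\ge0$ on a compact interval such that:
\begin{description}
\item[$a)$] on $\{q\ne0\}$ we have $\ddot q=Aq+u$ with $|u|\le1$, and $|\dot q|=\sigma$;
\item[$b)$] $|\dot q|\le\sigma$ and $|\dot\sigma|\le1+2|q|$ almost everywhere;
\item[$c)$] every zero of $q$ at which $\sigma>0$ is isolated.
\end{description}
\end{definition}

\begin{lemma}\label{LE:compact}
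Let $\eps_j,\kappa_j\to0$, and let $q_j$ be admissible trajectories on $[0,T_j]$ with $T_j\to T$. Put $\mathcal E_j=|\dot q_j|^2/2-\kappa_j/|q_j|$, and extend $q_j$ and $\mathcal E_j$ by their final values. If $q_j(0)$ and $\mathcal E_j(0)$ are bounded, then a subsequence of $(q_j,\mathcal E_j)$ converges uniformly to some $(q,\mathcal E)$. With $\sigma=\sqrt{2\max(\mathcal E,0)}$, the pair $(q,\sigma)$ is a limit path on $[0,T]$. The convergence is locally $C^1$ on $\{q\ne0\}$, and $\int_{\{q\ne0\}}|u|\,dt$ is at most the lower limit of the costs along the subsequence.
\end{lemma}
\begin{proof}
We drop the index $j$ and use $r$, $v$, $I$ as before. Let $N(t)=1+\max_{[0,t]}(r^2+|\mathcal E|)$, and let $C$ denote constants independent of $j$. As long as $\eps r\le1/2$, Eq.~(\ref{EQ:tidal}) gives $|f+u|\le C\sqrt N$. We have
\[
\dot I^2\le2\mathcal Er^2+2\kappa r\le CN^2,\qquad\ddot I=2\mathcal E+\kappa/r+q\cdot(f+u).
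\]
Integrating the second relation gives $\int_0^t\kappa/r\le CN(t)$, hence $\int_0^t|v|^2\le CN(t)$. Since $\dot{\mathcal E}=v\cdot(f+u)$ and $\dot I=q\cdot v$, it follows that
\[
N(t)\le C+C\Big(N(t)\int_0^tN\Big)^{1/2}.
\]
By Gronwall's inequality $N$ is bounded, so $\eps r=1/2$ is never reached for large $j$. Thus $q_j$ and $\mathcal E_j$ are bounded in $H^1$. Along a subsequence they converge uniformly, and the controls converge weakly-$*$.

On compact subsets of $\{q\neq0\}$ the accelerations are bounded and the attraction of $P_2$ tends to zero. This gives the $C^1$ convergence, property $a)$ and the bound on the cost. Near a zero of $q$ with $\mathcal E>0$, the functions $\ddot I_j$ have a common positive lower bound. So $|q|^2$ is strictly convex there, which gives $c)$. By $a)$, $c)$ and $\|A\|=2$, the continuous function $\sigma$ is locally Lipschitz on $\{\sigma>0\}$, with $|\dot\sigma|\le1+2|q|$. It is therefore Lipschitz on $[0,T]$, with the same bound. Finally, $\dot q=0$ almost everywhere on $\{q=0\}$, which completes $b)$.
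\end{proof}

\begin{lemma}\label{LE:glue}
Let $\bar q$ be a continuous curve on a compact interval with finitely many zeros, all interior. Assume that it is of class $W^{2,\infty}$ on each of the intervals they delimit. Assume also that, at each zero, the one-sided velocities are orthogonal and have the same nonzero norm. Put $\bar u=\ddot{\bar q}-A\bar q$ away from the zeros. Then, as $\eps,\kappa\to0$, there are solutions $q$ of the differential equation in Eq.~(\ref{EQ:system}) which converge uniformly to $\bar q$, coincide with it near both ends, and satisfy $|u|\le|\bar u|+o(1)$ uniformly. Moreover $|q|\ge c_0\kappa$ for a constant $c_0>0$.
\end{lemma}
\begin{proof}
It suffices to modify $\bar q$ near one zero, say $t=0$. Let $v_\pm$ be the one-sided velocities, and write $\bar q=tv_\pm+g(t)$ for $\pm t\ge0$. Then $g\in W^{2,\infty}$ and $g(0)=\dot g(0)=0$.

Let $Y$ be a hyperbolic solution of $\ddot Y=-Y/|Y|^3$ with $\dot Y(\pm\infty)=v_\pm$, and put $y(t)=\kappa Y(t/\kappa)$. Then $\ddot y=-\kappa y/|y|^3$, and $|y|\ge2c_0(|t|+\kappa)$ for some $c_0>0$. Moreover $y$ tends to $tv_\pm$ uniformly on bounded intervals, and in $C^2$ away from $0$.

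Let $g_\kappa\in W^{2,\infty}$ vanish for $|t|\le\sqrt\kappa$ and satisfy $\ddot g_\kappa=\ddot g$ elsewhere. On a small fixed interval $|t|\le t_0$ we have $|g_\kappa|\le Ct^2\le|y|/2$. For $|t|\le\sqrt\kappa$, the control of the curve $y+g_\kappa$ is $-f=o(1)$. For $|t|>\sqrt\kappa$, it is
\[
\ddot g-f+O\big(\kappa|g_\kappa|/|y|^3\big)=\ddot g-f+O(\sqrt\kappa)=\bar u+o(1).
\]
On $t_0/2\le|t|\le t_0$, the difference $y+g_\kappa-\bar q$ tends to zero in $W^{2,\infty}$. A fixed cut-off function therefore joins the two curves, with a further change $o(1)$ of the control.
\end{proof}

In the original units, these trajectories stay at distance at least $c_0\mu/\eps^2$ from $P_2$. So they are admissible for small $\eps$ and $\kappa$ if $\|\bar u\|_\infty<1$ and $R_2\le\mu$.

\subsection{Stopping after a flyby}

Consider a spacecraft which passes the secondary and must be back at it, at rest, after a short time $T$. We show that the vertical direction allows a higher initial speed than any direction in the plane.

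Define $t_s\in(0,T)$ and $\sigma_T$ by
\[
2\cos t_s=1+\cos T,\qquad\sigma_T=2\sin t_s-\sin T .
\]
As $T\to0$, we have $t_s\sim T/\sqrt2$ and $\sigma_T\sim(\sqrt2-1)T$. Let $z$ solve
\[
\ddot z+z=\mathrm{sgn}(t-t_s),\qquad z(T)=\dot z(T)=0 .
\]
Integrating against $\sin t$, $\cos t$ and $p(t)=\sin(t_s-t)$, one obtains
\begin{equation}
z(0)=0,\qquad\dot z(0)=\sigma_T,\qquad\sigma_T\sin t_s=\int_0^T|p|\,dt .
\label{EQ:dual}
\end{equation}
For small $T$, the function $z$ is concave on $[0,t_s]$ and equals $1-\cos(T-t)$ on $[t_s,T]$. Hence it is positive on $(0,T)$.

\begin{proposition}\label{PR:stop}
If $T>0$ is small enough, there is no planar limit path on $[0,T]$ with
\[
q(0)=q(T)=0,\qquad\sigma(0)=\sigma_T-T^6,\qquad\sigma(T)=0 .
\]
\end{proposition}
\begin{proof}
Suppose that such paths exist for a sequence $T\to0$. Property $b)$ gives $\sigma=O(T)$ and $q=O(T^2)$. By $c)$, the curve $q$ has a first positive zero $t'\le T$. Write $\dot q(0+)=\sigma(0)n$ and $q=\xi n+\psi n^\perp$, where $(n,n^\perp)$ is an orthonormal basis of the $XY$-plane. On $(0,t')$,
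\begin{equation}
\ddot\xi+\xi=u\cdot n+3(c\cdot n)(c\cdot q).
\label{EQ:xi}
\end{equation}
In particular $\ddot\xi\ge-1-o(1)$, so $t'\ge(2\sqrt2-2-o(1))T>t_s$.

Let $\Delta=T-t'$ and $S=\max_{[t',T]}\sigma$. Property $b)$ gives $S\le\Delta(1+2S\Delta)$, whence $\sigma(t')\le\Delta+3\Delta^3$. As $|p|$ has slope at least $2/3$ on $[t',T]$,
\[
\int_{t'}^T|p|\,dt-|p(t')|\sigma(t')\ge\Delta^2/4 .
\]
Multiply Eq.~(\ref{EQ:xi}) by $p$ and integrate over $(0,t')$. The left side gives $p(t')\dot\xi(t'-)-\sigma(0)\sin t_s$. Combining this with Eq.~(\ref{EQ:dual}) and the last inequality yields
\begin{equation}
B+3\int_0^{t'}p\,(c\cdot n)^2\xi\,dt+3\int_0^{t'}p\,(c\cdot n)(c\cdot n^\perp)\psi\,dt\le T^7,
\label{EQ:B}
\end{equation}
where
\[
B=\frac{\Delta^2}4+\int_0^{t'}\big(|p|+p\,u\cdot n\big)dt\ge0 .
\]

{\it The first integral.} Both integrals in Eq.~(\ref{EQ:B}) are $O(T^4)$, so $B=O(T^4)$. Use the variable $y=(t-t_s)/(T-t_s)$. The interval $(0,t')$ then tends to $(-1-\sqrt2,1)$, and $u\cdot n$ tends to $\mathrm{sgn}\,y$ in $L^1$. Hence $\xi/(T-t_s)^2$ tends uniformly to
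\[
\zeta(y)=\tfrac12-y+\tfrac12y|y| .
\]
The moments $M_j=\int_{-1-\sqrt2}^1(-y)^j\zeta(y)\,dy$ are
\[
M_1=\frac{11+8\sqrt2}{12},\qquad M_2=\frac{20+14\sqrt2}{15},\qquad M_3=\frac{31+22\sqrt2}{15}.
\]
Since $M_1>0$ and $M_1M_3>7.6>7.1>M_2^2$, the integral of $-y\zeta(y)\lambda(y)^2$ is positive for every nonzero affine function $\lambda$.

Let $\gamma=\max_{[0,T]}|c\cdot n|$. The vector $c$ rotates in the $XY$-plane at unit speed, and $n$ lies in that plane, so $\gamma\ge\sin(T/2)\ge T/3$. As a function of $y$, the quotient $(c\cdot n)/\gamma$ has supremum norm one and second derivative $O(T^2)$. Along a subsequence it converges to a nonzero affine function. Thus the second term in Eq.~(\ref{EQ:B}) is at least $c_1\gamma^2T^4$, with a constant $c_1>0$.

{\it The second integral.} We have $|p|(u\cdot n^\perp)^2\le2(|p|+p\,u\cdot n)$. Applying the Cauchy--Schwarz inequality outside $|t-t_s|\le T^3$, we get
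\[
\int_0^{t'}|u\cdot n^\perp|\,dt\le2T^3+C\sqrt{B\log(1/T)} .
\]
The function $\psi$ has zero initial data and satisfies $\ddot\psi=u\cdot n^\perp+O(|\psi|)+O(\gamma T^2)$. Therefore
\[
|\psi|\le C\big(T^4+T\sqrt{B\log(1/T)}\big).
\]
The modulus of the third term in Eq.~(\ref{EQ:B}) is then at most
\[
C\gamma T^6+C\gamma T^3\sqrt{B\log(1/T)}\le B+o(\gamma^2T^4).
\]
Now Eq.~(\ref{EQ:B}) gives $(c_1-o(1))\gamma^2T^4\le T^7$, which contradicts $\gamma\ge T/3$.
\end{proof}

\begin{theorem}\label{TH:circle}
There are $t_f>0$ and $\eta>0$ with the following property. Assume that
\[
\eps\le\eta,\qquad r_m\le\eta\eps,\qquad0<\mu\le\eta\eps r_m^2,\qquad R_2\le\mu .
\]
Then there is a planar initial state from which an admissible trajectory reaches $\mathcal C_2(r_m)$ at time $t_f$, while no planar admissible trajectory reaches it at any time up to $t_f$. In particular $V_3<V_2=\infty$.
\end{theorem}
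\begin{proof}
Fix a small $T$ as in Proposition~\ref{PR:stop}, and put $\sigma_0=\sigma_T-T^6\in(0,1/2)$. The scaled radius of the target is $\varrho=r_m/\eps$, and the hypotheses give $\varrho\le\eta$ and $\kappa/\varrho^2\le\eta$. For $d\in(0,1]$, take
\[
q(0)=-d\sigma_0\1_X,\qquad\dot q(0)=\sigma_0\1_X,\qquad t_f=d+T .
\]

We claim that there are $d$ and $\eta$ for which no planar trajectory reaches the target by time $t_f$. Otherwise, choose such a trajectory for each $d=\eta=1/j$. Then $\kappa_j\le j^{-3}$, so the initial position tends to $0$ and the initial energy to $\sigma_0^2/2$. The final position and the final energy $-\kappa_j/(2\varrho_j)$ tend to $0$. Lemma~\ref{LE:compact} gives a planar limit path on an interval $[0,T']$ with $T'\le T$. Extended by zero to $[0,T]$, it contradicts Proposition~\ref{PR:stop}. We fix such a $d$. The claim remains true when $\eta$ is decreased.

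Next, let
\[
\bar q(t)=(t-d)\sigma_0\1_X\ \text{ on }[0,d],\qquad
\bar q(t)=\frac{\sigma_0}{\sigma_T}z(t-d)\1_Z\ \text{ on }[d,t_f].
\]
Its control satisfies $\|\bar u\|_\infty\le\max\{2\sigma_0,\sigma_0/\sigma_T\}<1$. On $[0,d+T/2]$ we replace $\bar q$ by the trajectory of Lemma~\ref{LE:glue}. On $[d+T/2,t_f]$ we take
\[
q(t)=\bar q(t)+\chi(t)\Big(\varrho\1_X+(t-t_f)\sqrt{\kappa/\varrho}\;\1_Y\Big),
\]
where $\chi$ is a fixed smooth function equal to $0$ near $d+T/2$ and to $1$ near $t_f$. This curve ends in $\mathcal C_2(r_m)$. For small $\eta$ it satisfies $|q|\ge\varrho$ on the last interval. So it avoids $P_2$, whose attraction is at most $\eta$ there. The added term is $O(\eta)$ in $C^2$, hence the control is $\bar u+o(1)$ as $\eta\to0$. The whole trajectory is thus admissible for small $\eta$.
\end{proof}

\begin{remark}
For any fixed $\eps\le\eta$, the conditions on $r_m$ hold with $r_m=\mu^{2/5}$ and $\mu$ small. This orbit lies deep inside the Hill sphere, whose radius is of order $\mu^{1/3}$. In Ref.~\cite{Chen:16} the final speed is measured in the rotating frame. This changes the scaled final velocity by $O(\varrho)$ and does not affect the proof of Theorem~\ref{TH:circle}.
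\end{remark}

\section{The ratio of the two costs}\label{SE:ratio}

In item 3) of Theorem~\ref{TH:fixed}, both problems are feasible, but the guaranteed relative gain is only of order $\kappa$. The backflip of Ref.~\cite{Uphoff:89} gives a large gain. The reason is that a free vertical motion returns to the secondary after time $\pi$, whereas a free planar motion needs at least $2\pi$.

\begin{lemma}\label{LE:return}
A nonzero planar solution of $\ddot q=A(t)q$ which vanishes at $t_0$ does not vanish for $0<|t-t_0|<2\pi$.
\end{lemma}
\begin{proof}
This is a standard fact about the equations of Ref.~\cite{CW:60}. In the rotating frame the system is $\ddot x-2\dot y=3x$, $\ddot y+2\dot x=0$, so we may take $t_0=0$. The solutions starting at the origin are
\[
\begin{pmatrix}x\\y\end{pmatrix}=
\begin{pmatrix}\sin t&2(1-\cos t)\\-2(1-\cos t)&4\sin t-3t\end{pmatrix}
\begin{pmatrix}\dot x(0)\\\dot y(0)\end{pmatrix}.
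\]
The determinant is $2\sin\frac t2\big(8\sin\frac t2-3t\cos\frac t2\big)$, which is positive for $0<|t|<2\pi$.
\end{proof}

\begin{theorem}\label{TH:ratio}
Let $t_f=\pi+2$. For every $N>0$ there is $\eta>0$ such that, if $\eps\le\eta$, $0<\mu\le\eta\eps^3$ and $R_2\le\mu$, then there are fixed planar endpoints for which
\[
NV_3<V_2<\infty .
\]
\end{theorem}
\begin{proof}
We use the time interval $[-1,\pi+1]$. Given $\sigma_0>0$, let $\bar q=\sigma_0\sin t\,\1_Z$ on $[0,\pi]$. On $[-1,0]$ and on $[\pi,\pi+1]$, let $\bar q$ be the planar solution of $\ddot q=Aq$ which vanishes at $0$, respectively $\pi$, with velocity $\sigma_0\1_X$. The endpoints are the two end states of $\bar q$. Their positions are nonzero by Lemma~\ref{LE:return}.

For $\sigma_0=1$, choose a smooth planar curve which joins these states and avoids the origin. Multiply it by a constant $\sigma_0$ so small that $|\ddot q-Aq|\le1/2$, and fix this $\sigma_0$. The curve is admissible for small $\eta$, so $V_2<\infty$. Lemma~\ref{LE:glue} applies to $\bar q$ with $\bar u=0$. It shows that $V_3\to0$, in the scaled units, as $\eta\to0$.

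It remains to bound $V_2$ below by a positive constant for small $\eta$. If this fails, Lemma~\ref{LE:compact} gives a planar limit path with the same end states and with $u=0$. It coincides with $\bar q$ on $[-1,0]$ and on $[\pi,\pi+1]$. Hence $\sigma(0)=\sigma_0>0$, and the zero at $t=0$ is isolated. The next zero lies in $(0,\pi]$, which contradicts Lemma~\ref{LE:return}.
\end{proof}

\section{Conclusions}

Planar boundary conditions do not reduce the constant mass $L^1$-minimization problem to the plane. With fixed endpoints, the reduction fails in the Kepler problem with a point mass at every thrust level, and for every mass ratio when the thrust is large and the main body small. With a circular final orbit of free phase and sense, it is valid in the Kepler problem, and it fails around a sufficiently light secondary under the hypotheses of Theorem~\ref{TH:circle}. The planar problem may be infeasible while the spatial one is feasible, or it may be more expensive by an arbitrarily large factor.

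The smallness thresholds have not been made explicit, and Theorems~\ref{TH:circle} and \ref{TH:ratio} are not claimed for the Earth-Moon mass ratio. The results do not contradict the local optimality reported for the transfer of Ref.~\cite{Chen:16}. Whether a nonplanar trajectory is cheaper for those particular data remains open.

\end{document}
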